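# Sharp Memory Thresholds for Associative Aggregations on Sliding Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

For windows of size $m$ that slide by one, the greedy algorithm of Basin, Klaedtke, and Zălinescu applies an associative operator just under three times per window and stores $\Theta(m)$ intermediate results. We determine how far the storage can be reduced when the input may be re-read, results are output in order, and new values come only from the operator. Storing $2\sqrt m+6$ intermediate results suffices to match the greedy algorithm's long-run count, and the constant 2 is best possible. For every fixed $t\ge2$, we find the sharp threshold $\sigma_t m^{1/t}$ for $t+1$ applications per window, and show that storing $o(m^{1/t})$ results forces $t+2-o(1)$ applications. The lower bounds hold even for set union. For windows of varying size, staying within a factor $2-\varepsilon$ of the greedy count requires $\Omega(m)$ stored results.

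*Keywords:* Sliding window, time–space trade-off, lower bound, checkpointing

## 1. Introduction

*Problem Statement.* Fix an associative operator $\oplus$ and a sequence $a_1,\dots,a_n$. A *window* is a nonempty range $[\ell,\ell']$ of positions, and its *aggregate* is $a_\ell\oplus\dots\oplus a_{\ell'}$. A sequence of windows $w_1,\dots,w_k$ *slides* if neither margin ever decreases.

Basin et al. [2] give a greedy algorithm that minimizes the applications of $\oplus$ when only associativity is exploited. It has random access to the input and keeps $O(m)$ intermediate results, where $m$ is the largest window size. Their motivating operators are unions of large sets and products of large matrices, whose results are expensive to keep as well as to compute. We ask how many must be kept.

A *program with $s$ registers* is a sequence of *applications* $R:=U\oplus V$ and instructions *output $U$*. Here $R$ is a register, and $U$ and $V$ are registers or input elements. The input is read-only and is not counted as storage. Outputs cannot be read back.

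**Input:** A sliding sequence $w_1,\dots,w_k$ and a number $s\ge1$.

**Output:** A program with $s$ registers that outputs the aggregates of $w_1,\dots,w_k$ in this order, with as few applications as possible.

Our algorithms are correct for every associative operator. Our lower bounds assume only that the program is correct for set union on the input $a_i=\{i\}$. They therefore cover every program that is correct on all inputs for minimum or for integer addition. For union, they also cover algorithms with arbitrary data-dependent control, since such an algorithm executes some program on this one input.

The main case is that of *unit-step windows* $w_j=[j,j+m-1]$, with $m\ge2$. The least number of applications for $k$ such windows, under the weaker notion of correctness, is subadditive in $k$. After division by $k$ it thus converges to a limit $c(m,s)$, the optimal number of applications per window.

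On unit-step windows, the greedy algorithm repeats the costs $m-1,1,2,\dots,2,1$ with period $m+1$. This amounts to $3-6/(m+1)$ applications per window. At the start of a period it stores all suffix aggregates of the window.

*Example.* Let $m=8$, and suppose that $Z=a_3\oplus\dots\oplus a_8$ is known. Compute $v_1=a_2\oplus Z$ and $v_2=a_1\oplus v_1$. The first three outputs are
$$v_2,\qquad v_1\oplus a_9,\qquad Z\oplus(a_9\oplus a_{10}).$$
One more application gives $a_9\oplus a_{10}\oplus a_{11}$, so these three windows cost six applications. The next three windows need $a_6\oplus\dots\oplus a_{11}$ in place of $Z$, which is one application on two block aggregates. Nine windows thus cost 21 applications, as with the greedy algorithm. However, suffixes are stored for only one block at a time.

*Overview.* For an integer $t\ge2$, let
$$\sigma_t=t\left(\frac{(t-1)!}{(t-1)^{t-1}}\right)^{1/t},\qquad\text{so that }\sigma_2=2\text{ and }\sigma_3\approx2.38 .$$
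Constants in $O$-notation may depend on $t$. In Section 2, we describe two algorithms. In Section 3, we analyze them and obtain
$$c(m,s)\le t+1-\tfrac6{m+1}\qquad\text{if } s\ge\sigma_tm^{1/t}+6 .$$
In Section 4, we prove our main results, the matching lower bounds
$$c(m,s)\ge t+1-O\big(\sqrt{s^{t-1}/m}\big),$$
$$c(m,s)\ge t+1+\delta\qquad\text{if } s\le(1-\varepsilon)\sigma_tm^{1/t}\text{ and $m$ is large},$$
where $\delta>0$ depends only on $t$ and $\varepsilon$. The trade-off is therefore a staircase. If $0<\alpha<1$ and $1/\alpha$ is not an integer, then
$$c(m,\lfloor m^\alpha\rfloor)\longrightarrow\lceil1/\alpha\rceil+1\qquad(m\to\infty).$$
Section 5 treats windows of varying size, and Section 6 covers applications and related work.

## 2. Algorithms

Let $\beta(q,r)=\binom{q+r}{r}$, and for $q\ge1$ let
$$E(b,q)=\sum_{r\ge0}\max\{0,\,b-\beta(q,r)\}.$$
If $b\le\beta(q,r)$, then $E(b,q)\le r(b-1)$.

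*Reversal.* Suppose that $v_0$ is available and that $v_i=x_i\oplus v_{i-1}$ for input elements $x_i$. Both algorithms need such values in decreasing order of $i$. For this they use Griewank's binomial checkpointing [6]. The following procedure delivers $v_{i+\beta(q,r)-1},\dots,v_i$, given $v_i$ and $q$ further registers.

```
reverse(i, q, r) =
  if q = 0 or r = 0 then deliver v_i
  else let c = β(q, r-1) in
       compute v_(i+1), ..., v_(i+c) successively in one free register R;
       reverse(i+c, q-1, r); release R;
       reverse(i, q, r-1)
```

*The block algorithm.* This algorithm is for unit-step windows and has parameters $q\ge1$ and $2\le M\le m+1$. Add a dummy position 0. Cut the positions into consecutive nonempty blocks $B_0,B_1,\dots$ of size at most $\lceil(m+1)/M\rceil$, so that any $M$ consecutive blocks contain exactly $m+1$ positions. Let $S_i$ be the aggregate of $B_i$, and let
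$$Z_i=S_{i+1}\oplus\dots\oplus S_{i+M-1}.$$

The algorithm first computes $S_1,\dots,S_{M-1}$ and then works in stages. If $B_i=[p,p+b-1]$, stage $i$ handles $w_{p+1},\dots,w_{p+b}$ as follows.

1. Compute $Z_i$ as described below.
2. Reverse the sequence $v_0=Z_i$, $v_h=a_{p+b-h}\oplus v_{h-1}$ for $1\le h<b$, using $q$ registers. Meanwhile maintain $P_h=a_{p+m+1}\oplus\dots\oplus a_{p+m+h}$. Output $v_{b-1}$, and then $v_{b-1-h}\oplus P_h$ for $h=1,\dots,b-1$.
3. Compute $P_b=S_{i+M}$ and store it.

Step 1 works in periods of $M$ stages. If $M$ divides $i$, overwrite $S_{i+1},\dots,S_{i+M-1}$ with their suffix aggregates. The longest of these is $Z_i$. In stage $i+h$, for $1\le h<M$, extend a running prefix to $Q=S_{i+M}\oplus\dots\oplus S_{i+M+h-1}$. Then $Z_{i+h}$ is the stored suffix that starts at $S_{i+h+1}$, combined with $Q$. For $h=M-1$ it is $Q$ itself.

*The segment algorithm.* This algorithm is for arbitrary sliding sequences. It is the Two-Stacks algorithm [13] with a checkpointed front stack. It keeps a pivot $p$, initially 0, and processes a window $[\ell,\ell']$ as follows.

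1. If $\ell>p$, call the window a *segment*, set $p:=\ell'$, and start a reversal of its suffix aggregates with $q$ registers and $v_0=a_p$.
2. Continue the reversal until $a_\ell\oplus\dots\oplus a_p$ is delivered.
3. If $\ell'=p$, output this value. Otherwise, extend a running prefix to $a_{p+1}\oplus\dots\oplus a_{\ell'}$ and output the combination of the two.

A repeated window is output again without any application. Both algorithms are online and access only elements of the current window.

## 3. Correctness and Complexity

The first lemma is known [6, 7]. We include its proof to fix how registers are counted.

**Lemma 1.** *Given $v_0$ and $q\ge1$ further registers, the values $v_{b-1},\dots,v_0$ can be delivered with $E(b,q)$ applications.*

*Proof.* First let $b=\beta(q,r)$. We claim that for each $r'\le r$, exactly $\beta(q,r')$ of the values are computed at most $r'$ times by `reverse(0, q, r)`. This is clear if $q=0$ or $r'=0$. Otherwise, by induction, the values $v_c,\dots,v_{b-1}$ contribute $\beta(q-1,r')$. The values $v_0,\dots,v_{c-1}$ contribute $\beta(q,r'-1)$, since all but $v_0$ are computed once before the second recursive call. The two contributions add up to $\beta(q,r')$.

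If $\beta(q,r-1)<b<\beta(q,r)$, treat $\beta(q,r)-b$ of the steps that are executed $r$ times as identity steps, and skip them. In both cases, $b-\beta(q,r')$ values are computed more than $r'$ times, for each $r'<r$. Summing over $r'$ gives $E(b,q)$. □

**Theorem 2.** *Let $t,m\ge2$ and $s\ge\sigma_tm^{1/t}+6$. For suitable parameters, the block algorithm aggregates $k$ unit-step windows with $s$ registers and at most $\big(t+1-\frac6{m+1}\big)k+O(m)$ applications.*

*Proof.* In stage $i$, the value $Z_i$ aggregates $[p+b,p+m]$, and $B_{i+M}=[p+m+1,p+m+b]$. Hence $v_{b-1-h}\oplus P_h$ aggregates $[p+1+h,p+m+h]$, as required.

Each of the $M-1$ blocks covered by $Z_i$ occupies one register. Four more registers hold $Q$, $Z_i$, $P_h$, and the output. Together with the reversal, this makes $M+q+3$.

Let $x=\sigma_tm^{1/t}$, and choose $M=\lfloor x/t\rfloor+2$ and $q=\lceil x(t-1)/t\rceil$. Then $M+q+3\le s$. Moreover, $M\le m+1$ because $x/t\le\sqrt m$. We also have
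$$M\,\beta(q,t-1)>\frac xt\cdot\frac{(x(t-1)/t)^{t-1}}{(t-1)!}=m ,$$
so every block has size at most $\beta(q,t-1)$.

A stage with block size $b$ uses at most $(t-1)(b-1)$ applications for the reversal, $b-1$ for the prefixes, and $b-1$ for the outputs. Step 1 uses $3(M-2)$ applications per period. A period covers $m+1$ windows and costs at most
$$(t+1)(m+1-M)+3(M-2)\le(t+1)(m+1)-6 .$$
The start and the last incomplete period cost $O(m)$. □

For $t=2$, the cost per period is that of the greedy algorithm.

**Lemma 3.** *The segment algorithm is correct and uses $q+2$ registers. A segment of size $b$ costs at most $E(b,q)$ applications. Beyond that, there is at most one application for each pair of adjacent positions that share a window, and one for each distinct window of size at least 2.*

*Proof.* After step 1 we have $\ell\le p\le\ell'$, so the output is correct. The two extra registers hold the prefix and the output. The reversal is covered by Lemma 1. An application that extends the prefix to position $x$ is charged to the pair $x-1,x$. No pair is charged twice, because the next pivot is at least $x$. Each remaining application produces the output for a new window. □

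## 4. Optimality

Fix a program with $s$ registers that is correct for union on $a_i=\{i\}$. Every value is then a set of positions. All windows in this section have size at least 2.

*Round* $j$ consists of the instructions after output $j-1$, up to and including output $j$. A position $x$ is *read* whenever $a_x$ is an operand of an application. A program is *trim* if the result of every application is later used as an operand or is output. Deleting useless applications makes a program trim. Only Lemmas 4 and 9 need trimness.

We first bound how often positions must be read. We then show that the outputs cost one further application each.

**Lemma 4.** *A trim program for $k$ windows that performs $N$ reads has at least $N-k$ applications.*

*Proof.* If there are $L$ applications, at least $L-k$ of their results are used as operands. Counting operands gives $2L\ge N+L-k$. □

### 4.1. Counting reads

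The windows that contain a position $x$ are consecutive. Let $e(x)$ be the index of the last one. This function is nondecreasing in $x$. For $x\in w_j$, define the interval of rounds
$$J_j(x)=[\nu,e(x)],$$
where $\nu$ is the largest number in $[j,e(x)]$ such that $x$ is not read in rounds $j+1,\dots,\nu$. These intervals shrink over time: $J_{j'}(x)\subseteq J_j(x)$ for $j\le j'\le e(x)$.

**Lemma 5.** *For every $j$, at most $s$ of the intervals $J_j(x)$ with $x\in w_j$ are pairwise disjoint.*

*Proof.* Let $J_j(x)=[\nu,e(x)]$. Output $\nu$ contains $x$, which is not read in rounds $j+1,\dots,\nu$. So at the end of round $j$, some register holds a set $R$ with $x\in R\subseteq w_\nu$. It follows that $\nu\le e(\min R)\le e(x)$. Thus each interval contains one of at most $s$ numbers $e(\min R)$. □

A *$(q,r)$-configuration* is a set $X$ of positions, each with a *start* $j(x)$, that satisfies the following conditions.

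- (C1) The function $e$ is injective on $X$, and $x\in w_{j(x)}$ for all $x\in X$.
- (C2) Each $x\in X$ is read in fewer than $r$ of the rounds $j(x)+1,\dots,e(x)$.
- (C3) For every round $j$, at most $q$ of the intervals $J_j(x)$ with $x\in X$ and $j(x)\le j\le e(x)$ are pairwise disjoint.

By Lemma 5, condition (C3) always holds for $q=s$.

We split a configuration into *groups*, from right to left. Write $I(x)=J_{j(x)}(x)$ and $y_0=\infty$. Among the positions not yet in a group, choose a *witness* $z_i$ for which $I(z_i)$ has the largest left end, and call that end $y_i$. The next group is
$$X_i=\{x\in X: y_i\le e(x)<y_{i-1}\}.$$
We have $I(z_i)\subseteq[y_i,y_{i-1})$, so the witnesses' intervals are pairwise disjoint. For every $x\in X_i$, the left end of $I(x)$ is at most $y_i$, and hence $j(x)\le y_i$. Finally, let
$$u_i=|\{h<i: j(z_h)\le y_i+1\}| .$$
This counts the groups further right whose witnesses already occupy storage while $X_i$ is processed.

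**Lemma 6.** *Let $X$ be a $(q,r)$-configuration.*

- *(a) If all starts are equal, then $|X|\le\beta(q,r)-1$.*
- *(b) For arbitrary starts, every group satisfies $u_i\le q$ and $|X_i|\le\beta(q-u_i,r-1)$.*

*Proof.* We use induction on $r$. For $r=0$, the set $X$ is empty. Let $r\ge1$.

We begin with (b). Consider a round $j$ with $y_i+1\le j\le y_{i-1}$. Each of the $u_i$ witnesses $z_h$ satisfies $j(z_h)\le j\le e(z_h)$ and $J_j(z_h)\subseteq[y_h,y_{h-1})$. These intervals are pairwise disjoint, so $u_i\le q$.

Let $X_i'=\{x\in X_i:e(x)>y_i\}$. It omits at most one position of $X_i$. Give all its positions the start $y_i+1$. We claim that this is a $(q-u_i,r-1)$-configuration.

Condition (C1) is clear. For $x\in X_i'$, the left end $\nu$ of $I(x)$ satisfies $\nu\le y_i<e(x)$. So $x$ is read in round $\nu+1\le y_i+1$, which gives (C2). The intervals of positions in $X_i'$ end before $y_{i-1}$. They are thus disjoint from the intervals of the $u_i$ witnesses, which gives (C3). Part (a) for $r-1$ now yields (b).

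For (a), we have $u_i=i-1$. By (C3) at the common start, there are at most $q$ groups. Hence
$$|X|\le\sum_{p=1}^q\beta(p,r-1)=\beta(q,r)-1 .\qquad□$$

Every $x\in w_j$ is read in some round up to $j$. Part (a) therefore has the following consequence.

**Corollary 7.** *Let $X\subseteq w_j$, with $e$ injective on $X$. At most $\beta(s,r)-1$ positions $x\in X$ are read in at most $r$ of the rounds $1,\dots,e(x)$.*

For the rest of this section, the windows are unit-step, so $e(x)=x$ for $x\le k$. Corollary 7 looks at a single window and gives the right exponent. To obtain the right constant, we use that the registers are shared among all groups in a window at all times.

**Lemma 8.** *For every $t\ge2$ and $\varepsilon\in(0,1)$ there is $\gamma>0$ with the following property. If $s+t+1\le(1-\varepsilon)\sigma_tm^{1/t}$, then at least $\gamma k-O(m)$ positions $x\le k$ are read in more than $t$ rounds.*

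*Proof.* Let $X$ consist of the positions in $[m,k]$ that are read in at most $t$ rounds, with starts $j(x)=x-m+1$. This is an $(s,t)$-configuration. By Lemma 6(b), its groups satisfy $|X_i|\le g(u_i)$, where
$$g(u)=\beta(s-u,t-1)\le\frac{(s-u+t-1)^{t-1}}{(t-1)!}.$$
Let $A=((s+t+1)/\sigma_t)^t$, so that $A\le(1-\varepsilon)^2m$. By the inequality of arithmetic and geometric means,
$$(u+2)\,g(u)\le A\qquad(0\le u\le s).\tag{1}$$
Since $t^t/(t-1)^{t-1}<3t$, we also have
$$(s+2)\,g(0)\le3tA .\tag{2}$$
Call a window *dense* if it contains at least $(1-\varepsilon)m$ positions of $X$. We make two observations.

First, any window $w_j$ meets at most $s+2$ groups. Indeed, all but the two outermost of these groups have their witnesses in $w_j$, and Lemma 5 applies to those witnesses. If $w_j$ is dense, then by (2) it meets a group $X_i$ with
$$|X_i|\ge\frac{(1-\varepsilon)m}{s+2}>\frac{g(0)}{3t}.$$
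This group has $|y_i-j|<m$, because $x-m+1\le y_i\le x$ for all $x\in X_i$.

Second, the window $w_{y_i+1}=[y_i+1,y_i+m]$ meets at most $u_i+2$ groups. These are $X_i$, the groups $X_h$ with $h<i$ and $z_h\le y_i+m$, and at most one group that crosses its right margin. If this window is dense, then by (1) it meets a group $X_{i'}$ with
$$|X_{i'}|\ge\frac{(1-\varepsilon)m}{u_i+2}\ge\frac{|X_i|}{1-\varepsilon}.$$
This group differs from $X_i$, so $y_i<y_{i'}\le y_i+m$.

Choose $H$ with $(1-\varepsilon)^{-H}\ge3t$. Suppose that $w_{j-m},\dots,w_{j+Hm}$ are all dense. Applying the first observation once and the second $H$ times gives a group of size greater than $g(0)$, which is impossible. Hence every range of $(H+2)m$ positions in $[m,k]$ contains a window that is not dense, and so more than $\varepsilon m$ positions outside $X$. Take $\gamma=\varepsilon/(H+2)$. □

### 4.2. Counting applications

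Lemma 4 gives only $N-k$ applications for $N$ reads. The next lemma recovers the missing two applications per window.

**Lemma 9.** *Let $2\le b<m$, and consider $b$ consecutive rounds of a trim program. Suppose that $n_1$ positions are read in these rounds, $n_2$ of them at least twice. Then the rounds contain at least*
$$n_1+n_2/4+b-10s-6$$
*applications.*

*Proof.* Let the windows of these rounds be $[\lambda_i,\rho_i]$ for $1\le i\le b$. Then
$$\lambda_1<\dots<\lambda_b<\rho_1<\dots<\rho_b .$$
Divide these $2b$ margins into four classes, by side and by the parity of $i$. Choose a class with the most positions that are read at least twice, and let $Y$ be the set of those positions. Let $K$ be the set of all margins outside $Y$. The number $N$ of reads of positions outside $K$ satisfies
$$N\ge n_1-|K|+n_2/4 .\tag{3}$$

The *trace* of a value is its intersection with $K$. Let $T_i$ be the trace of $[\lambda_i,\rho_i]$. Call $T_i$ *minimal* if it contains no other $T_h$. We need two facts.

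- (i) The $T_i$ are distinct, and each has at least two elements.
- (ii) For every $i<b$, at least one of $T_i$ and $T_{i+1}$ is minimal.

By symmetry, assume for their proof that $Y$ consists of left margins. The right margins in $T_i$ are then exactly $\rho_1,\dots,\rho_i$, and $T_1$ also contains $\lambda_1$ or $\lambda_2$. This gives (i). If $T_h\subsetneq T_i$, then $h<i$ and $\lambda_{i-1}\in Y$. As $Y$ contains no two consecutive left margins, (ii) follows.

We now count three disjoint sets of applications.

*Applications with an operand of empty trace.* Suppose that $f_2$ applications have two such operands and $f_1$ have exactly one. The results of the former have empty trace, so they are not output in these rounds. By trimness, each is used as an operand in these rounds or is still in a register at their end. Counting operands of empty trace gives $2f_2+f_1\ge N+f_2-s$. Thus $f_1+f_2\ge N-s$.

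*Applications that produce the $T_i$.* The *sources* are the singletons $\{x\}$ with $x\in K$ and the nonempty *register traces*, that is, the traces of the registers just before these rounds. Any other nonempty trace that occurs is called *derived*. Consider the first application that produces a given derived trace. Its operands have strictly smaller traces, and hence nonempty ones. We call them its two *parts*.

Distinct derived traces thus belong to distinct applications, none of which was counted above. By (i), at least $b-s$ of the $T_i$ are derived.

*Applications that produce smaller traces.* Form a graph whose vertices are the sources and the derived traces that are strictly contained in a minimal $T_i$. Join each derived vertex to its two parts. No derived vertex is one of $T_1,\dots,T_b$.

Start from the isolated sources, and insert the derived vertices in order of size. Each insertion merges at most two components. So if the $|K|$ singletons lie in $C$ components, there are at least $|K|-C$ derived vertices. We show that $C\le8s+6$.

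Mark each left margin that is the minimum of a register trace. At most $s$ margins are marked, and the unmarked ones form at most $s+1$ runs. Consider a run $\lambda_p,\dots,\lambda_{p'}$ with $p'>p$. By (ii), $T_i$ is minimal for some $i\in\{p,p+1\}$.

Let $\lambda_h\in K$ with $p<h\le p'$. Then $\lambda_h\in T_i$. No register trace contained in $T_i$ contains $\lambda_h$, since its minimum would lie in the run. In particular, $T_i$ is derived. Passing repeatedly from $T_i$ to a part that contains $\lambda_h$ must therefore end at the singleton $\{\lambda_h\}$. So $\{\lambda_h\}$ lies in the component of one of the two parts of $T_i$.

Allowing one more component for $\lambda_p$, the singletons of any run lie in at most three components. The left margins thus account for at most $3(s+1)+s=4s+3$ components. The same argument, with maxima and with the last two windows of each run, applies to the right margins.

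Altogether there are at least $(N-s)+(b-s)+(|K|-8s-6)$ applications. The lemma follows from (3). □

We can now prove the main theorem.

**Theorem 10.** *Fix an integer $t\ge2$.*

- *(a) For all $m\ge2$ and $s\ge1$, we have $c(m,s)\ge t+1-O\big(\sqrt{s^{t-1}/m}\big)$.*
- *(b) For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that $c(m,s)\ge t+1+\delta$ whenever $m$ is sufficiently large and $s\le(1-\varepsilon)\sigma_tm^{1/t}$.*

*Proof.* Let $\eta=\sqrt{s^{t-1}/m}$. We may assume that $\eta\le1/4$, since otherwise (a) is trivial, and in (b) we have $\eta\to0$. Let $b=\lceil s/\eta\rceil$. Then
$$s/b\le\eta,\qquad b\,s^{t-2}\le2\eta m,\qquad 2\le b\le m/2 .$$
Take a trim program for $k$ windows, where $b$ divides $k$. Group its rounds into *phases* of $b$ consecutive rounds. We claim that all but $O(\eta k+m)$ positions $x\le k$ are read in at least $t$ phases.

Delete all output instructions except those for $w_b,w_{2b},\dots$. This gives a program whose rounds are the phases. In it, a position $x\in[b,k]$ has $e(x)=\lfloor x/b\rfloor$, which is injective on each residue class modulo $b$. Apply Corollary 7 to each class, with $r=t-2$. In each remaining window, at most $b\,\beta(s,t-2)=O(\eta m)$ positions $x\le k$ are read in at most $t-2$ of the phases $1,\dots,\lfloor x/b\rfloor$. The range $[b,k]$ is covered by at most $2k/m+1$ of these windows. So all but $O(\eta k+m)$ positions $x\le k$ are read in at least $t-1$ of the phases $1,\dots,\lfloor x/b\rfloor$.

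Return to the original program, and consider a phase with rounds $j+1,\dots,j+b$, where $j\ge1$. A position $x\in[j+1,j+b]$ that is not read in this phase has $J_j(x)=[x,x]$. By Lemma 5, there are at most $s$ such positions. Unless $b$ divides $x$, this phase has number $\lfloor x/b\rfloor+1$, so it was not counted before. This step adds at most $(s+1)k/b=O(\eta k)$ exceptions, and the claim follows.

Now sum Lemma 9 over the $k/b$ phases. The terms $b-10s-6$ add up to $k-O(\eta k)$. Each position that is read in at least $t$ phases contributes at least $t$ to the terms $n_1$. The program therefore has at least $(t+1)k-O(\eta k+m)$ applications. Letting $k\to\infty$ proves (a).

For (b) and large $m$, Lemma 8 applies with $\varepsilon/2$. It gives $\gamma k-O(m)$ positions that are read in more than $t$ rounds. Each of them is read in more than $t$ phases, or twice in some phase. Apart from the exceptions above, each thus contributes at least $t+1/4$. Hence
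$$c(m,s)\ge t+1+\gamma/4-O(\eta),$$
and we may take $\delta=\gamma/8$. □

The same tools cover very small numbers of registers, with an additive gap.

**Theorem 11.** *For all $m\ge2$ and $s\ge3$,*
$$\frac{E(m,s)}m-1\le c(m,s)\le\frac{E(m,s-2)}m+2 .$$

*Proof.* Let $m$ divide $k$. The windows $w_1,w_{m+1},w_{2m+1},\dots$ partition $[1,k]$. By Corollary 7, each of them has at least $m-\beta(s,r)$ positions that are read more than $r$ times. Summing over $r$ gives at least $E(m,s)$ reads per such window, and Lemma 4 yields the lower bound. The same windows are the segments of the segment algorithm, so Lemma 3 yields the upper bound. □

## 5. Windows of Varying Size

The greedy algorithm also handles windows whose size varies. On such sequences, its linear storage is needed.

**Theorem 12.** *Fix an integer $t\ge2$, and let $m\ge2$.*

- *(a) If $s\ge(t!\,m)^{1/t}+2$, then on every sliding sequence of windows of size at most $m$, the segment algorithm with $s$ registers uses at most $t+2$ times as many applications as the greedy algorithm.*
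- *(b) For every $s\ge1$ there is a sliding sequence of windows of size at most $m$ on which the greedy algorithm uses $m-1$ applications, while every program with $s$ registers uses at least $tm-O(\sqrt{ms^{t-1}})$.*

*Proof.* (a) Let $G$ be the greedy count. Each greedy application joins two adjacent ranges. So $G$ is at least the number of pairs of adjacent positions that share a window. It is also at least the number of distinct windows of size at least 2.

With $q=s-2$ we have $\beta(q,t)\ge m$, so a segment of size $b$ costs at most $t(b-1)$. Segments are pairwise disjoint windows, so they cost at most $tG$ in total. By Lemma 3, all other applications cost at most $2G$.

(b) Let $\eta=\sqrt{s^{t-1}/m}$. For $\eta\ge1$ the bound is trivial. Otherwise, let $b=\lceil1/\eta\rceil$ and $k=\lfloor m/b\rfloor$, and take
$$w_j=[(j-1)b+1,\,m]\qquad(1\le j\le k).$$
The greedy algorithm computes and stores all suffix aggregates of $w_1$. It needs no further application.

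Now take a trim program. Each value of $e$ is attained by fewer than $2b$ positions, so $w_1$ splits into $2b$ sets on which $e$ is injective. By Corollary 7, at most $2b\,\beta(s,t-1)=O(\eta m)$ positions are read fewer than $t$ times. Since $k\le\eta m$, Lemma 4 gives at least $tm-O(\eta m)$ applications. □

For $t=2$, part (b) shows that an algorithm that always stays within a factor $2-\varepsilon$ of the greedy count needs $\Omega(\varepsilon^2m)$ registers, for large $m$. With $m^\alpha$ registers and $1/t<\alpha<1/(t-1)$, the best achievable factor lies between $t-o(1)$ and $t+2$.

## 6. Applications and Related Work

The savings matter when the input is available anyway, for instance in a log, and aggregates are much larger than input elements. Examples are Bloom filters built from keys and transition matrices built from letters. For windows of $10^6$ elements, Theorem 2 replaces about a million stored aggregates by 2006, at the same long-run number of applications.

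Combining suffixes and prefixes with three applications per window goes back to van Herk [8] and to Gil and Werman [5]. Two-Stacks Lite and DABA Lite, described by Tangwongsan et al. [13], store $m+1$ and $m+2$ aggregates. These are the smallest figures that we know for a general associative operator and constant time per element. Those algorithms do not re-read the input, so their setting differs from ours. Maslen and Rockmore [11] give exact operation counts for several related algorithms. Pre-aggregating blocks is the idea behind panes [10], and recomputing discarded blocks underlies the compressed stack of Barba et al. [1]. The block algorithm arranges these ingredients so that, for $t=2$, the second access to an element adds nothing to the greedy count.

The reversal procedure is due to Griewank [6], and Grimm et al. [7] proved the binomial bound optimal for reversing a chain of opaque steps. Similar binomial counts occur in the work of Bentley and Saxe [4]. Corollary 7 is the counterpart of these bounds for programs that may regroup, reorder, and overlap aggregates, and Theorem 11 is close to them in spirit. The exact steps of the staircase and the constants $\sigma_t$ need Lemmas 8 and 9, for which we know no counterpart. Erasing positions in Lemma 9 is a form of gate elimination from circuit complexity. Kulikov et al. [9] discuss lower bounds for semigroup circuits without a storage limit.

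Beame et al. [3] prove time–space trade-offs for particular sliding-window statistics, such as the number of distinct elements. Rohatgi [12] computes sliding minima in two sequential passes with $\tilde O(\sqrt n)$ space. These works measure bits and let the algorithm inspect the data, so their results are incomparable with ours.

Our lower bounds do not cover algorithms that use inverses or that produce outputs out of order. We have also not determined the limit of $c(m,s)$ when $s$ is a constant fraction of a threshold $\sigma_tm^{1/t}$, nor the exact factor in Theorem 12.
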